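# Optimally Unbiased Information Packets

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizers of deliberative forums must choose a small, balanced set of information sources from a large pool. Halpern & Procaccia (2021) measure the bias of such an *information packet* by the intercept of a linear regression. They show that selecting $m$ out of $km$ random sources can reduce bias by a factor of $\sqrt{k}$. We show that the optimal reduction has order $\binom{km}{m}/\sqrt{k}$. For fixed $m$, this improves their factor to $k^{m-1/2}$ with no additional assumptions. Under mild conditions the formula holds uniformly in $m$ and $k$, including for non-normal noise and multi-dimensional evidence, and for large packets we find a universal limit law. We also give a linear-time procedure whose reduction is superpolynomial when $m$ grows.

## 1. Introduction

Members of a citizens' assembly can read only a fraction of what has been written about the policy before them. Someone must choose that fraction, and the choice is expected to be balanced.

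Halpern & Procaccia (2021) turned this expectation into a mathematical problem. They describe a source by the strength of its evidence and the strength of its support for a proposal. The bias of a packet is the support that a regression line, fitted to the packet, predicts when the evidence is zero. Their main theorem splits $km$ random sources into $k$ disjoint packets and shows that the best of these is about $\sqrt{k}$ times less biased than the whole pool.

They prove that this factor is tight for their procedure. Their experiments suggest that the optimal packet does far better, but their only guarantee for it is the same factor of $\sqrt{k}$. This leaves two questions:

> *How small is the bias of the best packet? And how much can be gained in the time it takes to scan the pool?*

### 1.1. Overview of the Model and Results

Let $R$ be the absolute bias of the best packet of size $m$, divided by that of all $n=km$ sources. Theorem 2 of Halpern & Procaccia (2021) assumes that evidence is one-dimensional, noise is normal, and $m$ is fixed. It implies that $R\le g(k)$ with high probability whenever $g(k)\in\omega(k^{-1/2})$.

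Under the same assumptions we replace $k^{-1/2}$ by $k^{1/2-m}$. This is best possible whenever the evidence is not constant (Theorem 2).

We then let the packet grow, at any rate relative to $k$. After scaling by $\binom{km}{m}/\sqrt{k-1}$, the ratio $R$ follows an explicit law that depends on neither the evidence distribution nor the noise distribution (Theorem 3). Together these results show that $R$ has order $\sqrt{k}/\binom{km}{m}$ throughout the parameter range (Theorem 1). For instance, at $k=2$, where the earlier theorem gives no guarantee, $R$ has order $\sqrt m\,4^{-m}$.

The results allow multi-dimensional evidence, which Halpern and Procaccia left open, and non-normal noise, which they studied only experimentally.

Finally, we give a linear-time procedure that achieves a ratio of $n^{-\Omega(\log m)}$ as $m$ grows (Theorem 4). For one-dimensional evidence it beats the exponent of the earlier procedure at every fixed $m\ge8$.

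### 1.2. Related Work

We know of no earlier improvement of the bound of Halpern & Procaccia (2021). The closest technical work concerns random subset sums. Karmarkar et al. (1986) found the order of the optimal discrepancy in number partitioning. Borgs et al. (2001; 2009) proved Poisson limits for that problem, and Bovier & Kurkova (2006) gave general conditions for such limits. We borrow their strategy of combining factorial moments with a local limit theorem. Natale et al. (2024) analyze sums over subsets of a prescribed size by the second moment method.

A regression intercept is not a subset sum, because the weight of each source depends on the rest of the packet. Weights can vanish, so different packets can have identical biases, and this can change the answer (see Section 3.2). Most of our effort goes into controlling this effect. Other non-additive statistics of subsets have been studied: Shmalo (2026) considers the smallest singular value over row submatrices, and Moitra & Rohatgi (2022) ask how much data must be removed to zero out a regression coefficient.

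Our algorithm adapts the list merging of Blum et al. (2003) and Wagner (2002). Related ideas appear in the differencing method (Karmarkar & Karp, 1982; Turner et al., 2020) and in the bucketed anchors of Chen & Teuscher (2026).

## 2. Terminology

Fix a dimension $d\ge1$, and let $n=km$ for integers $k,m\ge2$. The sources are i.i.d. pairs $(X_i,Y_i)$, $i\in[n]$, where $X_i$ has distribution $\mathcal D$ on $\mathbb R^d$ and
$$Y_i=\beta\cdot X_i+\varepsilon_i .$$
The noise $\varepsilon_i$ is independent of $X_i$ and has mean zero and finite variance. It has a bounded density that is bounded away from zero near the origin. Rescaling the $Y_i$ does not affect ratios of biases, so we take the variance to be 1. The *original model* is the case of $d=1$ and normal noise, with $\mathcal D$ arbitrary.

For nonempty $S\subseteq[n]$, the *bias* $b_S$ is the intercept of the least squares fit to the sources in $S$. If the fit is not unique we use the slope of minimum norm, which for $d=1$ is the convention of Halpern and Procaccia. A *packet* is a set of size $m$. We write
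$$N=\binom nm,\qquad b^{opt}=\min_{|S|=m}|b_S|,\qquad R=\frac{b^{opt}}{|b_{[n]}|}.$$

The bias is linear in $Y$. Thus $b_S=\langle w_S,Y\rangle$ for a *weight vector* $w_S\in\mathbb R^n$ that vanishes outside $S$ and depends only on $(X_i)_{i\in S}$. Let $z_i=(1,X_i)$ and $A_S=\sum_{i\in S}z_iz_i^\top$. We call $S$ *spanning* if $A_S$ is invertible.

The distribution $\mathcal D$ is *nondegenerate* if it is not supported on an affine hyperplane. It is *regular* if $\mathbb E\log(1+\|X_1\|)<\infty$ and at least one of the following holds:

- $d=1$ and the support of $\mathcal D$ contains two distinct nonzero points;
- $\mathcal D$ has a bounded density.

Regular distributions are nondegenerate, and they need not have a mean.

Throughout, $Z$ is a standard normal variable and $\phi$ is its density. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on any parameter being held fixed.

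## 3. Theoretical Analysis

The following statement summarizes the analysis. We deduce it at the end of the section from two limit laws.

**Theorem 1.** *Let $\mathcal D$ be regular. For every $\epsilon>0$ there is a constant $C$ such that, for all $m\ge d+1$ and $k\ge2$,*
$$\Pr\left[\frac1C\cdot\frac{\sqrt k}{\binom{km}{m}}\le R\le C\cdot\frac{\sqrt k}{\binom{km}{m}}\right]\ge1-\epsilon .$$

### 3.1. Packets of Fixed Size

Let $\mathcal F$ be the event that all $m$ weights of the packet $[m]$ are nonzero. Let $p$ be the conditional density of $b_{[m]}$ given $X$. On $\mathcal F$ it is a convolution of at least two bounded densities, so it is continuous. Define
$$\lambda=2\,\mathbb E[p(0)\mathbb I_{\mathcal F}].$$

**Theorem 2.** *For every $\mathcal D$ and every fixed $m\ge2$, the constant $\lambda$ is finite, and*
$$\lim_{k\to\infty}\Pr[Nb^{opt}>t]=e^{-\lambda t}\qquad\text{for all }t>0 .$$
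*Suppose that we are in the original model, or that $\mathcal D$ is regular and $m\ge d+1$. Then $\lambda>0$, and*
$$\lim_{k\to\infty}\Pr[R\le g(k)]=1$$
*for all $g(k)\in\omega(k^{1/2-m})$. If $\mathcal D$ is nondegenerate, this holds for no other $g$.*

Three lemmas serve both this proof and the next. They are proved in Appendix A.

**Lemma 1.** *The coordinates of $w_S$ sum to 1, so $\|w_S\|\ge|S|^{-1/2}$. If $S'$ is the support of $w_S$, then $w_S=w_{S'}$. If $S$ is spanning, then $b_S=\langle w_S,\varepsilon\rangle$.*

**Lemma 2.** *Let $\mathcal D$ be nondegenerate. There are $\tau\ge1$ and an affine function $h$ with $\mathbb Eh(X_1)^2=1$ for which the following holds. Put*
$$u_S=\frac{\sqrt{|S|}}{\tau}\,w_S,\qquad h_S=\frac{1}{\sqrt{|S|}}\big(h(X_i)\,\mathbb I[i\in S]\big)_{i\in[n]} .$$
*For deterministic sets with $|S|\to\infty$, we have $\|u_S-h_S\|\to0$ in probability, and $A_S\succeq c|S|I$ with probability tending to 1.*

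Given $X$, the variable $\langle u_{[n]}-h_{[n]},\varepsilon\rangle$ has variance $\|u_{[n]}-h_{[n]}\|^2$. So for nondegenerate $\mathcal D$, Lemma 2 and the central limit theorem give
$$Z_n:=\sqrt n\,b_{[n]}/\tau\ \Rightarrow\ Z. \tag{1}$$

**Lemma 3.** *Fix $r$, and let $U$ be a deterministic $r\times n$ matrix of rank $r$.*

*(a) The density of $U\varepsilon$ is at most $C/\sqrt{\det UU^\top}$.*

*(b) Consider a sequence of such matrices whose largest absolute entry tends to 0, with $UU^\top\to\Gamma$ positive definite. Then the density of $U\varepsilon$ converges uniformly to that of $\mathcal N(0,\Gamma)$.*

Lemmas 1 and 3(a) imply that, for every $\mathcal D$, every $S$ and every $s>0$,
$$\Pr\big[|b_S|\le s\mid X\big]\le Cs\sqrt{|S|}. \tag{2}$$

*Proof of Theorem 2.* By Lemmas 1 and 3(a), $p\le C\sqrt m$, so $\lambda<\infty$.

**Packets without small weights.** Fix $t,\eta>0$. Let $I_S$ indicate that $|b_S|\le t/N$ and $|w_{S,i}|\ge\eta$ for all $i\in S$. By dominated convergence,
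$$\sum_{|S|=m}\mathbb EI_S\to t\lambda_\eta,\qquad \lambda_\eta=2\,\mathbb E\Big[p(0)\,\mathbb I\big[\min_{i\le m}|w_{[m],i}|\ge\eta\big]\Big].$$
If $S\ne T$, choose $i\in T\setminus S$ and integrate over $\varepsilon_i$ first. This gives
$$\mathbb E[I_SI_T]\le \frac{Ct}{\eta N}\,\mathbb EI_S=O(N^{-2}).$$

Each $I_S$ is independent of the family $\{I_T:T\cap S=\emptyset\}$. In this situation the Chen–Stein bound (Arratia et al., 1989, Theorem 1) states that
$$\Big|\Pr\Big[\sum_SI_S=0\Big]-e^{-\sum_S\mathbb EI_S}\Big|\le\sum_{S\cap T\ne\emptyset}\mathbb EI_S\,\mathbb EI_T+\sum_{\substack{S\cap T\ne\emptyset\\S\ne T}}\mathbb E[I_SI_T].$$
There are $O(n^{2m-1})=o(N^2)$ intersecting pairs. Hence $\Pr[\sum_SI_S=0]\to e^{-t\lambda_\eta}$.

**The remaining packets.** By Lemma 1, a packet with a zero weight has the same bias as some smaller set. There are $O(n^{m-1})=o(N)$ smaller sets. By (2), the probability that any of them has absolute bias at most $t/N$ is $o(1)$.

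Again by (2), the expected number of packets with $|b_S|\le t/N$ and smallest absolute weight in $(0,\eta)$ is at most
$$Ct\Pr\big[0<\min_{i\le m}|w_{[m],i}|<\eta\big].$$
This bound does not depend on $k$ and tends to 0 with $\eta$. Since $\lambda_\eta\to\lambda$, the limit law follows.

**Positivity of $\lambda$.** In the original model $p(0)>0$, so we only need $\Pr[\mathcal F]>0$. If $\mathcal D$ has an atom, then with positive probability $X_1=\dots=X_m$ and all weights equal $1/m$. Otherwise we use the formula, valid for spanning packets when $d=1$,
$$w_{S,i}=\frac{\sum_{j\in S}X_j(X_j-X_i)}{m\sum_{j\in S}X_j^2-\big(\sum_{j\in S}X_j\big)^2}\qquad(i\in S). \tag{3}$$
The numerator is a monic quadratic in $X_j$ for any $j\in S\setminus\{i\}$, so it is almost surely nonzero.

Now let $\mathcal D$ be regular and $m\ge d+1$. When $\mathcal F$ holds and $[m]$ is spanning, $p(0)>0$, because the noise density is bounded below near 0. We check that this event has positive probability.

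Suppose that $d=1$ and the support contains distinct nonzero points $a,a'$. A packet with $j$ sources at $a$ and $m-j$ at $a'$, where $0<j<m$, has the nonzero weights
$$\frac{a'}{j(a'-a)}\qquad\text{and}\qquad\frac{-a}{(m-j)(a'-a)}. \tag{4}$$
The weights remain nonzero for nearby configurations, which have positive probability.

Suppose instead that $\mathcal D$ has a density. Then $[m]$ is almost surely spanning, and each weight is a rational function of $X$. By symmetry none of these functions is identically zero, since they sum to 1. Thus $\mathcal F$ holds almost surely.

**The ratio.** Note that $\sqrt n/N=\Theta(k^{1/2-m})$. By (2), for $g(k)>0$,
$$\Pr[R>g(k)]\le\Pr[Nb^{opt}>t]+\frac{Ct\sqrt n}{Ng(k)}.$$
If $g(k)\in\omega(k^{1/2-m})$, let $k\to\infty$ and then $t\to\infty$.

For any other $g$, we have $g(k)\le C\sqrt n/N$ along a subsequence. We compare tails, as Halpern and Procaccia do in their lower bound. If $\mathcal D$ is nondegenerate, then by (1), along this subsequence,
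$$\liminf\Pr[R>g(k)]\ge e^{-\lambda C\tau s}-\Pr[|Z|>s]$$
for every $s>0$. The right-hand side is positive for large $s$. □

### 3.2. Packets of Growing Size

For large packets, every dependence on the model disappears from the ratio.

**Theorem 3.** *If $\mathcal D$ is regular, then*
$$\lim_{m\to\infty}\ \sup_{k\ge2}\ \sup_{t\ge0}\ \left|\Pr\left[R>\frac{t\sqrt{k-1}}{\binom{km}{m}}\right]-\mathbb E\exp\left(-2t|Z|\,\phi\Big(\frac{Z}{\sqrt{k-1}}\Big)\right)\right|=0 .$$

For $d=1$, the support condition excludes only point masses and supports of the form $\{0,a\}$. The latter really are exceptions. There, the bias of a spanning packet is the average of its $Y_i$ at 0. If the pool has $n_a$ sources at $a$, and a packet contains $j$ of them with $0<j<\min(m,n_a)$, then $\binom{n_a}{j}\ge n_a$ packets share its weight vector. As $m\to\infty$, almost all packets are of this kind, so the number of distinct weight vectors is $o(N)$ in probability. By (1), (2) and a union bound, $NR/\sqrt k\to\infty$ in probability.

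The next lemma rules out this behavior for regular distributions, even on exponentially small scales. Its proof, in Appendix A.4, needs no smoothness when $d=1$.

**Lemma 4.** *If $\mathcal D$ is regular, there is a sequence $\delta_m=e^{-o(m)}$ such that $\Pr[\min_{i\le m}|w_{[m],i}|\ge\delta_m]\to1$.*

*Proof of Theorem 3.* By passing to subsequences, it suffices to consider $m\to\infty$ and $k=k(m)$ with $1/k\to\kappa\in[0,1/2]$. Put
$$M=\frac{N\sqrt m\,b^{opt}}{\tau},\qquad\Lambda(z)=\frac{2}{\sqrt{1-\kappa}}\,\phi\Big(z\sqrt{\tfrac{\kappa}{1-\kappa}}\Big).$$
We will show that for all $t>0$ and $z\in\mathbb R$,
$$\Pr[M>t,\ Z_n\le z]\to\mathbb E\big[e^{-t\Lambda(Z)}\,\mathbb I[Z\le z]\big]. \tag{5}$$

This says that $(M,Z_n)\Rightarrow(\mathcal E/\Lambda(Z),Z)$, where $\mathcal E$ is a standard exponential variable independent of $Z$. Since
$$\frac{NR}{\sqrt{k-1}}=\frac{M}{\sqrt{1-1/k}\,|Z_n|},$$
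both terms in the theorem then converge to $\mathbb E\exp(-t\sqrt{1-\kappa}\,|Z|\Lambda(Z))$. They are tail functions and the limit is a continuous tail function, so the convergence is uniform in $t$.

Fix $t$, and call a packet a *hit* if $\sqrt m|b_S|/\tau\le t/N$. Thus $M>t$ exactly when there is no hit.

**Typical tuples.** Let $\delta=\min(\delta_m,1/m)$, which is still $e^{-o(m)}$. Call a packet $S$ *good* if it is spanning and
$$\|u_S-h_S\|\le\eta,\qquad\|u_S\|\le2,\qquad\min_{i\in S}|u_{S,i}|\ge\delta .$$
By Lemmas 2 and 4, we can choose $\eta=\eta_m\to0$ so that a fixed packet is good with probability tending to 1.

Fix $r\ge1$. In a tuple of packets $(S_1,\dots,S_r)$, the *private part* of $S_j$ is $P_j=S_j\setminus\bigcup_{l\ne j}S_l$. Call the tuple *spread* if
$$\frac1m\sum_{i\in P_j}h(X_i)^2\ge4^{-r}\quad\text{for every }j .$$

Suppose the packets are drawn uniformly, independently of each other and of $X$. Since $m\le n/2$, a uniform packet leaves at least a quarter of any given $s$-element set uncovered, except with probability $e^{-s/8}$ (Hoeffding, 1963). Hence $|P_j|\ge4^{1-r}m$, except with probability $Ce^{-cm}$. The variables $h(X_i)^2$ are i.i.d., nonnegative and of mean 1, so the lower-tail Chernoff bound gives
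$$\Pr[\text{the tuple is not spread}]\le Ce^{-cm}. \tag{6}$$

Let $U$ be the matrix with rows $u_{[n]},u_{S_1},\dots,u_{S_r}$. For $j\ne l$ we have $|S_j\cap S_l|/m\to\kappa$ in probability. Lemma 2 and the law of large numbers therefore show that, in probability, all rows have norm tending to 1, and
$$\langle u_{S_j},u_{S_l}\rangle\to\kappa,\qquad\langle u_{[n]},u_{S_j}\rangle\to\sqrt\kappa .$$
In other words $UU^\top\to\Gamma$, the covariance matrix of
$$\big(Z,\ \sqrt\kappa Z+\sqrt{1-\kappa}\,Z'_1,\ \dots,\ \sqrt\kappa Z+\sqrt{1-\kappa}\,Z'_r\big), \tag{7}$$
where $Z,Z'_1,\dots,Z'_r$ are independent standard normals. This matrix is positive definite. The largest absolute entry of $U$ also tends to 0 in probability, by Lemma 2 and because $\mathbb Eh(X_1)^2<\infty$.

Call a tuple *typical* if its packets are good, it is spread, and both $\|UU^\top-\Gamma\|$ and the largest absolute entry of $U$ are at most $\eta_{m,r}$. We choose $\eta_{m,r}\to0$ slowly enough that a random tuple is typical with probability tending to 1. Whether a tuple is typical does not depend on the noise.

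**Separating a further packet.** Let $(S_1,\dots,S_r)$ be typical, and let $T$ be a good packet different from all the $S_j$. We claim that for large $m$,
$$\operatorname{dist}\big(u_T,\operatorname{span}(u_{S_1},\dots,u_{S_r})\big)\ge\begin{cases}2^{-r-2}&\text{if }(S_1,\dots,S_r,T)\text{ is spread},\\ \delta^2/(8r)&\text{in every case.}\end{cases} \tag{8}$$
For the first bound, restrict to the private part of $T$. There every $u_{S_j}$ vanishes, while $u_T$ has norm at least $2^{-r-1}-\eta$.

For the second, suppose that $u_T=\sum_ja_ju_{S_j}+e$ with $\|e\|<\delta^2/(8r)$. Let $P_j$ be the private parts in $(S_1,\dots,S_r)$. Each $j$ falls into one of two cases.

- If $P_j\not\subseteq T$, a coordinate $i\in P_j\setminus T$ gives $0=a_ju_{S_j,i}+e_i$. Hence $|a_j|<\delta/(8r)$.
- If $P_j\subseteq T$, then $u_T=a_ju_{S_j}+e$ on $P_j$. The restrictions of $u_T$ and $u_{S_j}$ to $P_j$ are within $\eta$ of the same vector, whose norm is at least $2^{-r}$. Hence $a_j=1+o(1)$.

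The coordinates of each of $u_T,u_{S_1},\dots,u_{S_r}$ sum to $\sqrt m/\tau$, and $e$ has at most $(r+1)m$ nonzero coordinates. Summing coordinates gives
$$\Big|1-\sum_ja_j\Big|\le\tau\sqrt{r+1}\,\|e\|=o(1).$$
So exactly one index $j$ falls into the second case. Choose $i\in T\setminus S_j$. Then
$$\delta\le|u_{T,i}|\le2\sum_{l\ne j}|a_l|+\|e\|<\frac\delta4+\frac\delta8,$$
a contradiction. This proves (8).

**Counting hits.** Let $W$ be the number of good hits, and let $G_r$ be the number of typical ordered $r$-tuples of hits. The Gram determinant of $u_{S_1},\dots,u_{S_r}$ is bounded below for typical tuples. So Lemma 3(a) gives $\mathbb EG_r=O(1)$.

Now consider tuples $(S_1,\dots,S_r,T)$ as in the previous step. Adding $u_T$ multiplies the Gram determinant by the square of the distance in (8). Given $X$, the probability that all $r+1$ packets are hits is therefore at most $CN^{-r-1}$ if the extended tuple is spread, and at most $C\delta^{-2}N^{-r-1}$ otherwise.

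A sum over all tuples equals $N^{r+1}$ times an average over independent uniform packets. By (6), the expected number of these extended tuples that consist of hits is at most
$$C\big(1+\delta^{-2}e^{-cm}\big)=O(1). \tag{9}$$
The expected number of them that are also not typical is at most
$$C\big(\Pr[\text{a random }(r+1)\text{-tuple is not typical}]+\delta^{-2}e^{-cm}\big)=o(1). \tag{10}$$

We draw two conclusions. First, $G_r\le W^r$, so (9) gives
$$\mathbb E\,G_r^{1+1/r}\le\mathbb E[G_rW]\le r\,\mathbb EG_r+O(1)=O(1).$$
Thus $G_r$ is uniformly integrable.

Second, by (2), the expected number of hits is $O(1)$, and the expected number that are not typical as 1-tuples is $o(1)$. In particular, with probability tending to 1 every hit is good. Induction on $r$ using (10) shows that, with probability tending to 1, every $r$-tuple of distinct hits is typical. On that event,
$$G_r=W(W-1)\cdots(W-r+1). \tag{11}$$

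**The limit law.** Let $f$ be continuous with compact support. For a typical tuple, $U\varepsilon$ has first coordinate $Z_n$, and its other coordinates are $\sqrt m\,b_{S_j}/\tau$. By Lemma 3(b), its conditional density given $X$ converges to the density of (7), uniformly over typical tuples. The density of (7) at $(z,0,\dots,0)$ is $\phi(z)(\Lambda(z)/2)^r$. Integrating over $\mathbb R\times[-t/N,t/N]^r$ and summing over tuples, we obtain
$$\mathbb E[f(Z_n)G_r]\to\mathbb E\big[f(Z)(t\Lambda(Z))^r\big].$$

The pairs $(W,Z_n)$ are tight. Let $(W_\infty,Z)$ be any subsequential limit. By (11) and uniform integrability, the $r$-th factorial moment of $W_\infty$ given $Z$ is almost surely $(t\Lambda(Z))^r$, for every $r$. Poisson laws are determined by their moments, so given $Z$ the variable $W_\infty$ is Poisson with mean $t\Lambda(Z)$. Since every hit is good with probability tending to 1, this proves (5). □

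*Proof of Theorem 1.* We must show that the variables $\log(NR/\sqrt k)$ form a tight family. Every sequence of pairs $(m,k)$ has a subsequence of one of three kinds. If $m$ and $k$ are constant, then $0<R<\infty$ almost surely by (2). If $m$ is constant and $k\to\infty$, then $Nb^{opt}$ and $\sqrt n|b_{[n]}|$ have limit laws on $(0,\infty)$, by Theorem 2 and (1). If $m\to\infty$ and $1/k$ converges, then $NR/\sqrt k$ has a limit law on $(0,\infty)$, by Theorem 3. Each such subsequence is tight. □

## 4. A Linear-Time Selection Procedure

Exhaustive search takes polynomial time for fixed $m$, but it is impractical for large packets. We now show that a superpolynomial gain is available in linear time. We count arithmetic operations, comparisons, rounding and memory accesses at unit cost. Put
$$q=d+1,\qquad L=\lceil\log_2n\rceil,\qquad J=\big\lfloor\log_2\min(m/q,\ n^{2/3})\big\rfloor .$$

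**Theorem 4.** *There is a deterministic $O(n)$-time procedure, whose only inputs are the sources and $m$, with the following guarantee. If $\mathcal D$ is nondegenerate, it returns a packet $S$ satisfying*
$$|b_S|\le\Big(L^4\,(2^J/n)^{1/q}\Big)^{J+1}$$
*with probability tending to 1 as $n\to\infty$, uniformly over $q\le m\le n/2$.*

For $d=1$ and fixed $m$, inequality (2) turns this into a ratio of $k^{(1-\lfloor\log_2m\rfloor)/2+o(1)}$. For $m\to\infty$ the ratio is $n^{-\Omega(\log m)}$, because $2^J/n\le n^{-1/3}$ and $J+1\ge\frac23\log_2(m/q)$.

*Proof.* Divide the pool into three parts of sizes $\lfloor n/5\rfloor$, $\lfloor3n/5\rfloor$ and $\lfloor n/5\rfloor$. Let $\hat\beta$ be the least squares slope on the first part, and define
$$V(B)=\sum_{i\in B}(Y_i-\hat\beta\cdot X_i)\,z_i\in\mathbb R^q .$$
For spanning $S$, subtracting $\hat\beta\cdot X_i$ from each $Y_i$ leaves the intercept unchanged. Hence $b_S$ is the first coordinate of $A_S^{-1}V(S)$. We will make the additive quantity $V(S)$ small.

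**The procedure.** Let $\ell=\lfloor n/(20q2^J)\rfloor$ and $H=\lfloor\ell^{1/q}/L^3\rfloor$. Define cubes $Q_j=[-\rho_j,\rho_j]^q$, where $\rho_0=1/L$ and $\rho_{j+1}=(1-1/L)\rho_j/H$. If any step below cannot be carried out, return an arbitrary packet.

1. Choose integers $s_1,\dots,s_{2^J}\in[q,2q]$ with sum $\min(m,q2^{J+1})$. Let $S_0$ consist of the first $m-\sum_vs_v$ sources of the second part that have $\|z_i\|\le L$. Put $y_0=V(S_0)/2^J$.

2. From the third part, form $2^J$ lists of level 0. List $v$ has $\ell$ entries, each a block of $s_v$ sources, and all blocks are disjoint. A block $B$ has *value* $V(B)+y_0$. Mark its entry as empty unless the value lies in $Q_0$ and $A_B\succeq I/L$.

3. For $j=0,\dots,J-1$, pair up the lists of level $j$ and merge each pair as follows. Cut $Q_j$ into $H^q$ equal cubic cells. For each cell, with center $y$, find an *anchor*: an entry of the first list whose value is within $\rho_j/(HL)$ of $-y$ in the maximum norm. Join each nonempty entry of the second list to the anchor of the cell containing its value, and add their values. Mark the result as empty unless its value lies in $Q_{j+1}$.

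4. In the last remaining list, take the entry whose value has least maximum norm. Return its union $S$ with $S_0$.

The chosen entry contains one block from each initial list. So $|S|=m$, its value equals $V(S)$, and $A_S\succeq I/L$. If unions are stored as pointers, a merge takes time $O(\ell+H^q)=O(\ell)$. The total time is $O(n)$.

**The initial lists.** By Lemma 2, $\|\hat\beta-\beta\|=O_P(n^{-1/2})$, where $O_P$ denotes a bound in probability. Since $m\le n/2$ and $L\to\infty$, Step 1 succeeds with probability tending to 1. Moreover,
$$\|V(S_0)\|\le\Big\|\sum_{i\in S_0}\varepsilon_iz_i\Big\|+nL^2\|\hat\beta-\beta\|=O_P(\sqrt n\,L^2).$$
The set $S_0$ is empty unless $2^{J+1}>n^{2/3}$, so $y_0\to0$ in probability. Condition on the first two parts, and assume that $\|y_0\|$ and $\|\hat\beta-\beta\|$ are below a small constant.

Call a random entry of level $j$ *$\alpha$-rich* if, for every Borel set $E\subseteq Q_j$, it is nonempty with value in $E$ with probability at least $\alpha\operatorname{vol}(E)/\operatorname{vol}(Q_j)$.

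By nondegeneracy, with probability at least $c$ all the $z_i$ in a block have norm at most $C$, and the first $q$ of them form a matrix with least singular value at least $c$. Then $A_B\succeq I/L$ for large $n$. Given such $z_i$, the residuals $\varepsilon_i+(\beta-\hat\beta)\cdot X_i$ are independent, with densities at least $c$ on a fixed interval around 0. Restrict all but the first $q$ residuals to a smaller fixed interval, and change variables in the first $q$. This shows that $V(B)$ has density at least $c$ on a fixed ball around 0. That ball contains $Q_0-y_0$, so the initial entries are $cL^{-q}$-rich.

**Merging.** A cell translated by the value of its anchor contains $Q_{j+1}$. Summing over the $H^q$ cells, we see that for any fixed choice of anchors, an $\alpha$-rich entry of the second list becomes $\alpha(1-1/L)^q$-rich. Since $J\le L$, all merges together lose only a constant factor.

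Every list is obtained by applying a common map to the entries of one initial list. That map, and the success of the merges that produced it, depend only on other initial lists. Conditional on those lists and on that success, its entries are therefore independent and $cL^{-q}$-rich.

A given anchor is thus missing with probability at most
$$\exp\big(-c\,\ell L^{-q}(HL)^{-q}\big)\le\exp(-cL^q)\le\exp(-cL^2).$$
At most $n$ anchors are needed, so all are found with probability tending to 1. The same estimate shows that the final list has a value of maximum norm at most $\rho_J/(HL)\le H^{-J-1}L^{-2}$. For large $n$ we get $|b_S|\le L\|V(S)\|\le H^{-J-1}$, and $H\ge L^{-4}(n/2^J)^{1/q}$. □

## 5. Discussion

Two mathematical questions remain. The first is computational, since the guarantee of Theorem 4 is far from the optimum of Theorem 1. For average-case $k$-SUM, Brakerski et al. (2020) give evidence from lattice problems that list merging is close to best possible. We have not proved an analogous statement for packets.

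The second concerns regularity. For growing packets we assume a logarithmic moment and, when $d\ge2$, a bounded density. Beyond nondegeneracy, the proof of Theorem 3 uses regularity only through Lemma 4. It would be useful to know which discrete distributions in higher dimensions satisfy that lemma.

The results also bear on the measure of bias itself. A pool only twice the size of the packet already contains a packet with an exponentially small intercept. A tiny intercept is therefore an undemanding test of balance, and organizers may want to combine it with other requirements, such as accuracy and coverage.

# Appendix

## A. Missing Proofs

### A.1. Proof of Lemma 1

Work in $\mathbb R^S$. Let $\bar X$ be the mean of $(X_i)_{i\in S}$, and let $B$ be the matrix with rows $X_i-\bar X$. The slope of minimum norm is $B^+Y$, where $B^+$ is the pseudoinverse. Hence
$$w_S=\frac{\mathbf 1}{|S|}-(B^\top)^+\bar X .$$
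The second term lies in the column space of $B$, which is orthogonal to $\mathbf 1$. So the weights sum to 1, and the norm bound follows from Cauchy–Schwarz.

Any vector $w$ with sum 1 has the form $\mathbf 1/|S|+v$ with $v\perp\mathbf 1$. It satisfies $\sum_iw_iX_i=\bar X+B^\top v$ and $\|w\|^2=1/|S|+\|v\|^2$. By the least squares property of the pseudoinverse, $w_S$ is therefore the unique vector with sum 1 that first minimizes $\|\sum_iw_iX_i\|$ and then minimizes $\|w\|$.

If this minimizer is supported on $S'$, it also solves the problem restricted to $S'$, so $w_S=w_{S'}$. If $S$ is spanning, the first minimum is zero, so $b_S=\langle w_S,\varepsilon\rangle$. □

### A.2. Proof of Lemma 2

Take $S=[s]$. By nondegeneracy, $\mathbb E[z_1z_1^\top\mathbb I[\|X_1\|\le L]]$ is positive definite for large $L$. The law of large numbers then gives the claim about $A_S$.

For $\gamma\in\mathbb R^d$, define
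$$\Theta(\gamma)=\mathbb E(1-\gamma\cdot X_1)^2,\qquad \Theta_L(\gamma)=\mathbb E\big[(1-\gamma\cdot X_1)^2\,\mathbb I[\|X_1\|\le L]\big],$$
where $\Theta$ may be infinite. For large $L$ we have $\Theta_L(\gamma)\ge c(1+\|\gamma\|^2)$ and $\Theta_L(0)\le1$. So the minimizers of $\Theta_L$ are bounded and have a limit point $\gamma^\star$.

The functions $\Theta_L$ are continuous and increase to $\Theta$. Thus $\Theta_{L'}(\gamma^\star)\le\lim_L\min\Theta_L$ for every $L'$, and letting $L'\to\infty$ gives
$$\Theta(\gamma^\star)=\lim_{L\to\infty}\min\Theta_L=:\tau^{-2}\in(0,1].$$
Set $h(x)=\tau(1-\gamma^\star\cdot x)$.

Let $v$ be the residual of $\mathbf 1\in\mathbb R^s$ after orthogonal projection onto $\{(\gamma\cdot X_i)_{i\le s}:\gamma\in\mathbb R^d\}$. For spanning $S$ we have $w_S=v/\|v\|^2$, a case of the formula of Frisch & Waugh (1933). Indeed, this vector satisfies $\sum_i w_i=1$ and $\sum_i w_iX_i=0$, and it lies in the span of the constraint vectors. It is therefore the solution of minimum norm.

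Let $v^\star=(1-\gamma^\star\cdot X_i)_{i\le s}$. Almost surely $\|v^\star\|^2/s\to\tau^{-2}$. Dropping the terms with $\|X_i\|>L$ shows that $\liminf\|v\|^2/s\ge\min\Theta_L$ for every large $L$. Since $\|v\|\le\|v^\star\|$, we conclude that $\|v\|^2/s\to\tau^{-2}$. By Pythagoras,
$$\|v^\star-v\|^2=\|v^\star\|^2-\|v\|^2=o(s).$$
As $u_S=\sqrt s\,v/(\tau\|v\|^2)$ and $h_S=\tau v^\star/\sqrt s$, the lemma follows. □

### A.3. Proof of Lemma 3

Rudelson & Vershynin (2015, Theorem 1.1) prove the following. If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto any $r$-dimensional subspace has density at most $(CK)^r$. Part (a) follows by applying this to $(UU^\top)^{-1/2}U\varepsilon$ and changing variables.

For (b), the same change of variables lets us assume $UU^\top=I$. Let $a_i$ be the nonzero columns of $U$, and put $p_i=\|a_i\|^2$. Then $\sum_ip_i=r$ and $\max_ip_i\to0$.

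Let $\psi$ be the characteristic function of the noise. Since the noise has a bounded density and variance 1, we have $\psi\in L^2$ and $|\psi(s)|\le e^{-c\min(s^2,1)}$. The characteristic function of $U\varepsilon$ is $\Psi(\xi)=\prod_i\psi(a_i\cdot\xi)$. It converges pointwise to $e^{-\|\xi\|^2/2}$ by Lindeberg's theorem. By Fourier inversion, it suffices to prove convergence in $L^1$.

Following Rudelson and Vershynin, we use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $v_i$ satisfy $\sum_ip_iv_iv_i^\top=I$, then for nonnegative integrable $f_i$,
$$\int_{\mathbb R^r}\prod_if_i(v_i\cdot\xi)^{p_i}\,d\xi\le\prod_i\Big(\int_{\mathbb R} f_i\Big)^{p_i}.$$
Take $v_i=a_i/\|a_i\|$ and $f_i(s)=|\psi(\sqrt{p_i}\,s)|^{1/(2p_i)}$. For $p_i\le1/4$, splitting the integral at $|s|=p_i^{-1/2}$ gives
$$\int f_i\le\int e^{-cs^2/2}\,ds+p_i^{-1/2}e^{-c(1/(2p_i)-2)}\|\psi\|_2^2\le C .$$
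Hence $\int|\Psi|^{1/2}\le C$.

Fix $L>0$. Eventually $\max_i\|a_i\|\le1/L$. The function $\sum_i\min((a_i\cdot\xi)^2,1)$ then equals $L^2$ on the sphere $\|\xi\|=L$, and it is nondecreasing along rays. So $|\Psi|\le e^{-cL^2}$ outside that sphere, and
$$\int_{\|\xi\|>L}|\Psi|\le Ce^{-cL^2/2}.$$
Dominated convergence inside the sphere, followed by $L\to\infty$, completes the proof. □

### A.4. Proof of Lemma 4

The logarithmic moment implies that $m\Pr[\|z_1\|>e^{\epsilon m}]\to0$ for every $\epsilon>0$. We can therefore choose $L=e^{o(m)}$, with $L\ge m$, such that $2m$ independent samples all have $\|z_i\|\le L$ with probability tending to 1. It suffices to bound all absolute weights below by $L^{-C}$.

**The case of a bounded density.** Let $B_i=A_{[m]\setminus\{i\}}$. Each $B_i$ dominates the matrix of one of the two halves of $[m]$. By Lemma 2, with probability tending to 1 we have $B_i\succeq I$ for all $i$. With $e_1$ the first coordinate vector, the Sherman–Morrison formula gives
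$$w_{[m],i}=\frac{(B_i^{-1}e_1)\cdot z_i}{1+z_i^\top B_i^{-1}z_i}.$$
On the events above, the denominator is at most $2L^2$, and $\|B_i^{-1}e_1\|\ge1/(mL^2)\ge L^{-3}$.

The unit vector $v=(v_0,v')$ in the direction of $B_i^{-1}e_1$ is independent of $X_i$. Consider the set of $x$ with $\|x\|\le L$ and $|v_0+v'\cdot x|\le L^{-d-2}$. If $\|v'\|\le1/(4L)$, this set is empty. Otherwise it lies in a slab of width $8L^{-d-1}$, so it has probability $O(L^{-2})=o(1/m)$. A union bound over $i$ gives $|w_{[m],i}|\ge L^{-d-7}/2$ for all $i$, with probability tending to 1.

**The case of two support points.** Here $d=1$ and both points are nonzero. By (4), all absolute weights are at least $c/m$ as soon as both points appear.

**The case of at least three support points.** Again $d=1$. Generate the packet as a uniform $m$-subset $S$ of $2m$ independent samples $x_1,\dots,x_{2m}$. Define
$$f_\theta(x)=x(x-\theta),\qquad F(\theta)=\sum_{j\in S}f_\theta(x_j).$$
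With probability tending to 1, $S$ is spanning and the denominator in (3) is at most $L^4$. It remains to bound $|F(x_i)|$ below for all $i$.

Fix support points $a_1<a_2<a_3$ with smallest gap $g$. Condition on the $2m$ samples. We may assume that all have absolute value at most $L$, and that at least $cm$ of them lie within $g/8$ of each of $a_1,a_2,a_3$.

We use two anti-concentration bounds (Erdős, 1945; Halász, 1977; see Nguyen & Vu, 2013, Theorems 1.2 and 6.1). Let $|\alpha_1|,\dots,|\alpha_s|\ge\zeta$, and choose independent uniform signs. The sum $\sum_l\pm\alpha_l$ lies in a given open interval of length $2\zeta$ with probability $O(s^{-1/2})$. If the $\alpha_l$ are also pairwise at least $\zeta$ apart, this probability is $O(s^{-3/2})$.

To apply them, take any $s$ disjoint pairs of sample indices, and reveal membership in $S$ for $\min(s,\lfloor m/4\rfloor)$ of these pairs, one at a time. At each step, between $m/2$ and $m$ unrevealed indices lie in $S$, and likewise outside $S$. So the next pair has exactly one member in $S$ with conditional probability at least $4/9$. Except with probability $O(e^{-cs})$, at least $cs$ pairs are split in this way. Condition on which pairs are split and on the rest of $S$. Then $F(\theta)$ is a constant plus a sum of independently signed half-differences $\frac12(f_\theta(x)-f_\theta(x'))$, one for each split pair.

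Next we choose a scale. Let $\rho_j=L^{-3^j}$, and let $D_j$ be the largest number of samples that are pairwise at least $\rho_j$ apart. Since $1\le D_j\le2m$, some $j\in\{1,\dots,12\}$ satisfies $D_{j+1}\le(2m)^{1/12}D_j$. Write $\rho=\rho_j$ and $D=D_j$. For fixed $\theta$, we bound $\Pr[|F(\theta)|<\rho^2/2]$ using two different pairings.

For the first, note that $f_\theta(x)-f_\theta(x')=(x-x')(x+x'-\theta)$. For some $l\in\{2,3\}$ we have $|a_1+a_l-\theta|\ge g/2$. Pairing samples near $a_1$ with samples near $a_l$ gives $cm$ pairs whose half-differences have absolute value at least $3g^2/32$. For large $m$ this exceeds $\rho^2/2$, so the Erdős bound gives probability $O(m^{-1/2})$.

For the second, take $D$ samples that are pairwise at least $\rho$ apart. At least half of them lie on one side of $\theta/2$. Since $f_\theta(x)=(x-\theta/2)^2-\theta^2/4$, their values under $f_\theta$ are pairwise at least $\rho^2$ apart. Pair the largest value with the smallest, the second largest with the second smallest, and so on. The half-differences are at least $\rho^2/2$ and are pairwise at least $\rho^2$ apart. The Halász bound gives probability $O(D^{-3/2})$, which is trivially valid also when $D<4$.

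Combining the two estimates,
$$\Pr\big[|F(\theta)|<\rho^2/2\big]\le C\,(m^{-1/2})^{1/3}(D^{-3/2})^{2/3}=\frac{C}{m^{1/6}D}.$$

Now let $\theta$ range over a largest set of samples that are pairwise at least $\rho_{j+1}=\rho^3$ apart. This set has at most $(2m)^{1/12}D$ elements. With probability $1-O(m^{-1/12})$, we have $|F|\ge\rho^2/2$ on all of it. Every sample is within $\rho^3$ of this set, $F$ is $mL$-Lipschitz, and $\rho\le L^{-3}$. Hence, for all $i$,
$$|F(x_i)|\ge\frac{\rho^2}{2}-mL\rho^3\ge\frac{\rho^2}{4}\ge L^{-C}.$$
□
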